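# A Short Proof of the Uniqueness Criterion for 1-D Vectorial Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract—**Vectorial phase retrieval asks for two signals, given the Fourier intensities of each signal and of two interferences between them. We give a short proof of the uniqueness theorem of Raz, Dudovich and Nadler, in the corrected form due to Flamant, Usevich, Clausel and Brie. Consider nonzero pairs of signals that are confined to a common window of $L$ samples and measured without noise at $n\ge 2L-1$ equispaced frequencies. Such a pair is determined, up to a global phase and a circular shift, exactly when all nonzero common roots of its two $z$-transforms lie on the unit circle. Uniqueness follows by checking that the quotient of two solutions has no poles. The proof needs no greatest common divisors, no counting of root multiplicities and no reduction to scalar phase retrieval. We also show that for every $L\ge3$ the criterion fails at $n=2L-2$.

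**Index Terms—**1-D phase retrieval, all-pass functions, spectral factorization, uniqueness, vectorial phase retrieval.

## I. INTRODUCTION AND MAIN RESULTS

Optical detectors record the intensity of a spectrum but not its phase. For a one-dimensional signal, a finite support does not make up for this loss. Any root of the $z$-transform can be reflected in the unit circle with no effect on the measurements [8], [9].

Raz, Dudovich and Nadler [1] showed that this ambiguity typically disappears when two signals, such as the two polarization components of a pulse, are measured together with their interferences. They called this setup *vectorial phase retrieval* (VPR). Their main theorem [1, Thm. 1] asserts that, for sufficiently short signals, the solution is unique if and only if the two $z$-transforms have no common root. Flamant *et al.* [2] later observed that the "only if" part needs a correction, since common roots on the unit circle cause no ambiguity.

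*1) Main Results:* This paper makes two contributions.

1. *A short proof.* We prove both directions of the corrected criterion for all nonzero pairs in a window of $L$ samples, with $n\ge2L-1$ (Theorem 1). The measurements force any two solutions to differ by a single rational factor $h$. This factor is finite at infinity and has modulus one on the unit circle. Elsewhere it can have a pole only at a common root. If there is no such root, then $h$ is constant.
2. *The endpoint of the support assumption.* The wording of [1] can be read as also allowing $n=2L-2$. For every $L\ge3$ we give a counterexample in that case (Proposition 1).

*2) Related Works:* The proof in [1] factors the measured correlation polynomials and matches their roots. For coprime $z$-transforms, the same idea can be expressed through greatest common divisors (GCDs), as is classical in blind channel identification [4], [5].

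The simplest proofs known to us of the full criterion are [2, Thm. 2] and its multichannel version [3, Thm. 25]. In the detailed form given in [3], sufficiency has four stages:

- computing the GCD of all the correlation polynomials (Lemma 17);
- solving the coprime case, including the scale factors (Proposition 19);
- reducing the general case to scalar phase retrieval for the common factor (Lemma 22);
- solving that scalar problem by counting root multiplicities (Lemma 24).

We replace all four stages by one check for poles, in which the coprime case plays no special role. The longer route has other benefits: it gives a reconstruction algorithm and a list of all solutions. We do not pursue these here.

Our tools are classical. Showing that the quotient of two factors is constant is the standard way to prove uniqueness of *minimum-phase* spectral factors. See [7] and, closest to our setting, the rank-deficient case in [6]. Those arguments also exclude poles on the circle by boundedness. They assume, however, that both factors have full rank inside the disk, whereas in VPR nothing is assumed about the roots of the second solution. The quotient of two solutions also appears in the proof of [1, Thm. 2], where it is analyzed by comparing roots. What we add is the observation that two formulas for this quotient, used on different parts of the Riemann sphere, give the exact uniqueness condition directly.

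The passage from intensities to correlation polynomials is the same as in [1]. For necessity we use the usual root reflection [8], [1], and we verify that its result is not a circular shift of the original pair.

Section II sets up the problem, Section III states the results, and Section IV discusses them. The proofs are in the appendices and use no result from the works cited above.

## II. PROBLEM SETUP

*Notations:* We write $\mathbf i=\sqrt{-1}$ and $\mathbb T=\{z:|z|=1\}$. For a polynomial $A(z)=\sum_t a_tz^t$, let
$$A^\#(z)=\sum_t\overline{a_t}\,z^{-t}.$$
Thus $A^\#=\overline A$ on $\mathbb T$, and $A^\#(\infty)=\overline{A(0)}$.

*1) Spectral Measurements:* Let $f=(f_1,f_2)$ be a pair of signals in $\mathbb C^n$, with time taken modulo $n$. At the frequencies $\omega_j=2\pi j/n$, their Fourier transforms are
$$F_m(\omega_j)=\sum_{t=0}^{n-1}f_m(t)e^{-\mathbf i\omega_jt},\qquad m=1,2.$$
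The measured quantities are
$$|F_1|^2,\qquad |F_2|^2,\qquad |F_1+F_2|^2,\qquad |F_1+\mathbf iF_2|^2. \tag{1}$$
Knowing them is equivalent to knowing the four products $F_m\overline{F_k}$, because
$$2F_1\overline{F_2}=|F_1+F_2|^2+\mathbf i|F_1+\mathbf iF_2|^2-(1+\mathbf i)\big(|F_1|^2+|F_2|^2\big). \tag{2}$$

*2) Trivial Ambiguities:* If $|c|=1$ and $s$ is an integer, the pairs $f(t)$ and $cf(t-s)$ have the same measurements. We call such pairs *equivalent*.

*3) Signals With Limited Support:* A pair is *$L$-supported* if both signals vanish outside a common window of $L$ consecutive times. It is *aligned* if this window is $\{0,\dots,L-1\}$ and $f(0)\ne(0,0)$. Every nonzero $L$-supported pair can be aligned by shifting the first nonzero sample in its window to time $0$. The $z$-transforms of an aligned pair,
$$P_m(z)=\sum_{t=0}^{L-1}f_m(t)z^t,\qquad m=1,2,$$
satisfy $P_m(e^{-\mathbf i\omega_j})=F_m(\omega_j)$ and do not both vanish at $0$.

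**Vectorial Phase Retrieval Problem:** *Find an $L$-supported pair with prescribed measurements (1).* The solution is called *unique* if all such pairs are equivalent.

## III. UNIQUENESS OF VECTORIAL PHASE RETRIEVAL

We work under the following assumptions.

1. The intensities (1) are known exactly at $\omega_0,\dots,\omega_{n-1}$.
2. The pair $f$ is nonzero and $L$-supported. Without loss of generality, it is aligned.
3. $n\ge2L-1$.

*Remarks:*

i) In [1] the support size satisfies $\tau\le n/2$. The window has $\tau$ samples in Section IV-B and Appendix I of that paper, and our assumptions cover this case completely. It has $\tau+1$ samples in Assumption 2 of that paper. Under this reading we cover every $\tau<n/2$, and Proposition 1 shows that the assertion is false at $\tau=n/2$.

ii) Alignment divides both $z$-transforms by the same power of $z$. It removes common roots at the origin, which only record a delay and are also disregarded in the proof in [1].

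*Definition ([1]):* The signals $f_1,f_2$ are *spectrally independent* if $P_1$ and $P_2$ have no common root in $\mathbb C$.

**Theorem 1:** *Under Assumptions 1–3, the VPR problem has a unique solution if and only if every common root of $P_1$ and $P_2$ lies on $\mathbb T$. In particular, it has a unique solution when $f_1,f_2$ are spectrally independent.*

The proof is in Appendix I.

*Remarks:*

i) The exception for roots on $\mathbb T$ is the correction made in [2]. For example, the pair $P_1=P_2=1+z$ is not spectrally independent, yet it is uniquely determined. For pairs with no common root on $\mathbb T$, Theorem 1 is exactly the equivalence stated in [1].

ii) The supports need not be known, since one may take $L=\lfloor(n+1)/2\rfloor$. Nor does knowing their endpoints restore uniqueness when the criterion fails. The second solution constructed in the proof preserves the first and last nonzero times of each signal.

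The next result shows that Assumption 3 is sharp.

**Proposition 1:** *Let $L\ge3$ and $n=2L-2$. There is an aligned, spectrally independent, $L$-supported pair for which the VPR problem has two inequivalent solutions. In both solutions, each individual signal occupies at most $n/2$ consecutive samples.*

The proof is in Appendix II.

## IV. SUMMARY AND DISCUSSION

For $n\ge2L-1$, two aligned solutions of the noise-free VPR problem differ by a rational factor of modulus one on $\mathbb T$. A nonconstant factor has a pole off the circle, and that pole must be a common root. Conversely, every common root off the circle is the pole of such a factor. This also explains the correction in [2]: common roots on the circle are harmless because the factor cannot have a pole there.

The uniqueness argument never uses the fact that there are exactly two signals. It applies word for word to any finite number of signals for which all the products $F_m\overline{F_k}$ are known. It is a qualitative argument, and we make no claim about stability to noise.

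## APPENDIX I
## PROOF OF THEOREM 1

*Sufficiency.* Suppose that all common roots of $P_1,P_2$ lie on $\mathbb T$. Let $g$ be any solution. Its measurements are not all zero, so we may align it. Denote its $z$-transforms by $Q_1,Q_2$, and fix $k$ with $Q_k(0)\neq0$.

By (2), the polynomial $z^{L-1}\big(Q_mQ_k^\#-P_mP_k^\#\big)$ vanishes at the $n$ points $e^{-\mathbf i\omega_j}$. Its degree is at most $2L-2<n$, so
$$Q_mQ_k^\#=P_mP_k^\#,\qquad m=1,2. \tag{3}$$
Dividing by $Q_k^\#$ gives
$$Q_m=hP_m\quad(m=1,2),\qquad\text{where }h=\frac{P_k^\#}{Q_k^\#}.$$
The rational function $h$ has no poles:

- *At infinity,* it tends to the finite limit $\overline{P_k(0)}\big/\overline{Q_k(0)}$.
- *On $\mathbb T$,* (3) with $m=k$ gives $|P_k|=|Q_k|$. Hence $|h|=1$ at all but finitely many points of $\mathbb T$, which rules out a pole there.
- *At any other point,* some $P_m$ does not vanish, and $h=Q_m/P_m$.

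A rational function with no finite pole is a polynomial, and a polynomial that is bounded at infinity is constant. Thus $h$ is a constant of modulus one, and $g=hf$.

*Necessity.* Suppose that $P_1(a)=P_2(a)=0$ with $|a|\ne1$. Since $f$ is aligned, $a\neq0$. Set
$$h(z)=\frac{1-\bar az}{z-a},\qquad Q_m=hP_m\quad(m=1,2).$$
Each $Q_m$ is a polynomial with the same degree, and the same order of vanishing at $0$, as $P_m$. So $Q_1,Q_2$ are the $z$-transforms of an aligned $L$-supported pair $g$. On $\mathbb T$ we have $|1-\bar az|=|z-a|$, so $g$ and $f$ have the same measurements.

Assume that $g(t)=cf(t-s)$ for some $|c|=1$ and $0\le s<n$. Since $h$ has a pole at $a$, it is not constant, so $s\ne0$. Now $g(s)=cf(0)$ and $cf(n-s)=g(0)$ are both nonzero. Hence $s\le L-1$ and $n-s\le L-1$, contradicting $n\ge2L-1$. Therefore $g$ is not equivalent to $f$. ∎

## APPENDIX II
## PROOF OF PROPOSITION 1

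Let $\tau=L-1=n/2\ge2$, and let $f$ be the real pair with $z$-transforms
$$P_1(z)=1-2z,\qquad P_2(z)=\sum_{t=0}^{\tau-1}2^tz^{\tau-t}.$$
This pair is aligned and $L$-supported, and each signal occupies at most $\tau$ consecutive samples. It is spectrally independent because $P_2(1/2)>0$. Summing the geometric series gives
$$P_1P_2^\#=z^{-\tau}-2^\tau .$$
At the sample points $z^{\tau}=\pm1$, so $F_1\overline{F_2}$ is real at every $\omega_j$.

The reversed pair $g(t)=f(\tau-t)$ has the same window and the same support lengths. Its Fourier transforms are $G_m(\omega_j)=e^{-\mathbf i\omega_j\tau}\,\overline{F_m(\omega_j)}$. Hence, at every $\omega_j$,
$$|G_m|=|F_m|,\qquad G_1\overline{G_2}=\overline{F_1}F_2=F_1\overline{F_2},$$
and the two pairs have the same measurements.

The signals $f_1$ and $g_1$ each have exactly two nonzero entries, of moduli $1$ and $2$. The entry of modulus $2$ comes one step after the other entry in $f_1$, and one step before it in $g_1$. Since $n\ge4$, no circular shift and global phase can turn $f_1$ into $g_1$. ∎
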